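# Classical Algorithms Minimize Communication Volume, up to Constants, for Dense Tensor Contractions under Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Tensor-Times-Matrix (Multi-TTM) can be evaluated all at once or one mode at a time, and neither method always communicates less. We ask how little communication any method can achieve. We treat every contraction of $k$ dense arrays in which each index occurs in exactly two arrays, on any number of processors, with any assignment of entries to processors. Up to factors depending only on $k$, the minimum total number of words sent equals a combinatorial quantity. It counts, for each processor, the entries of partial contractions needed to separate that processor's data from the rest. The lower bound allows messages to be arbitrary twice continuously differentiable functions, and it assumes neither atomicity nor load balance. The matching algorithm uses only additions and multiplications, although it need not balance work or traffic. For Multi-TTM that enlarges no mode, we also match the bound along the critical path. This holds up to additive terms for a processor's share of the core and factor matrices, the square of the largest rank, and the logarithm of the number of processors.

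## 1 Introduction

The core of a Tucker decomposition is obtained from an $n_1\times\cdots\times n_d$ data tensor $\mathcal X$ and $n_j\times r_j$ factor matrices by the Multi-TTM computation

$$\mathcal Y=\mathcal X\times_1 \mathbf A^{(1)\mathsf T}\cdots\times_d \mathbf A^{(d)\mathsf T}.$$

Al Daas, Ballard, Grigori, Kumar, and Rouse [3] determined its parallel communication cost for load balanced *atomic* algorithms, which form each $(d+1)$-fold product on a single processor. They also found that multiplying by one matrix at a time is sometimes much worse, and sometimes beats their lower bound. They proposed to study hybrids of the two approaches.

The difficulty arises in any contraction with more than two inputs. Each way of grouping the products has its own lower bound, which says nothing about the others. An algorithm might also group different terms differently, exploit cancellation, or encode its data nonlinearly. Moreover, the best choice depends on where the data reside, and this is often dictated by the application that produced them.

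We show that one quantity accounts for all these possibilities. The *separation number* $\tau_p$ of processor $p$ is the least number of entries of partial contractions that cut apart, in every term, the factors that $p$ owns from those that it does not (Definition 3.2). Consider a contraction of $k$ dense arrays, counting the output, in which each index occurs twice. For every distribution, the least possible total number $V^*$ of words sent satisfies

$$\frac{1}{2k^24^k}\sum_p\tau_p\;\le\;V^*\;\le\;2^{k^3}\sum_p\tau_p. \tag{1.1}$$

The constants do not depend on the dimensions, the distribution, or the number $P$ of processors. The left inequality holds for arbitrary smooth local computations, while the right one needs only additions and multiplications. Hence choosing contraction orders, separately for a bounded number of classes of terms, gives all the savings in volume that are possible, up to a constant factor.

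In this paper we

- prove that each processor $p$ must send or receive at least $\tau_p/(k^24^k)$ words (Theorem 4.3);
- give, for Multi-TTM with $r_j\le n_j$ and any distribution, an algorithm whose critical path attains this bound up to a constant factor and explicit additive terms (Theorem 5.2);
- give, for every contraction as above and any distribution, an algorithm whose total volume attains the bound up to a constant factor, with no additive term (Theorem 6.6).

We do not optimize arithmetic, memory, or latency, and we have not tried to make the constants small.

Section 2 reviews earlier work, and Section 3 fixes the notation and the model. Section 4 proves the lower bound. Sections 5 and 6 present the algorithms for Multi-TTM and for general contractions; they can be read independently. Section 7 concludes.

## 2 Related Work

Communication lower bounds for matrix multiplication go back to Hong and Kung [15] and, in the parallel case, to Irony et al. [16]. Tight memory-independent constants appear in [4]. Christ et al. [9] treated general loop nests, and [3] applies their method to Multi-TTM. Hypergraph models [6] and entropy bounds [11] handle sparse products, and Al Daas et al. [5] bound a prescribed sequence of two products. All these results fix the scalar products to be computed. Rank expansion [17, 20] allows more reorganization, but fixes a bilinear algorithm. TuckerMPI [7] implements Multi-TTM one mode at a time.

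Abelson [1] bounded the communication of arbitrary smooth protocols by the rank of a mixed Hessian; see also [8, 13]. Luo and Tsitsiklis [18] showed that this bound can be far from tight. We use it as our starting point. We estimate the rank by a Gaussian moment calculation from the theory of random tensor networks [14], where it relates the entanglement of a whole network to its minimum cuts; see also [10]. Here we need submatrices selected by an arbitrary distribution, so we introduce weights obtained from a packing of terms.

Our general algorithm draws on two further ideas. One is to split the data into classes and use a different decomposition for each, as in join evaluation [2, 19]. The other is the uncrossing of cuts due to Gomory and Hu [12]. In our setting each array prices the cuts differently, which calls for a different uncrossing argument. We know of no earlier matching bounds for general contractions under arbitrary distributions.

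## 3 Notations and Preliminaries

We write $[k]=\{1,\dots,k\}$. There are $k\ge3$ arrays $T_e$, labelled by $e\in E=[k]$, and every index occurs in exactly two of them. We merge indices that join the same two arrays, and we insert an index of dimension one where there is none. Then each pair of arrays $e,g$ shares exactly one index, denoted $eg$.

Let $I$ be the set of all indices and $I_e$ the set of indices of $T_e$. For $S\subseteq I$, let $[m_S]$ be the set of assignments of values to the indices in $S$, and let $m_S$ be their number, with $m_\emptyset=1$. Subscripts on assignments denote restriction. A *term* is an assignment $i\in[m_I]$. It selects the entry $i_e:=i_{I_e}$ of each array. For $S\subseteq I_e$ and $y\in[m_S]$, the *slice* $e[y]$ is the set of entries of $T_e$ that extend $y$.

**Definition 3.1.** A *contraction* takes independent dense real inputs $T_1,\dots,T_{k-1}$ and computes

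$$T_k(x)=\sum_{i:\,i_k=x}\ \prod_{e<k}T_e(i_e).$$

Multi-TTM is a contraction with $k=d+2$. Matrix chain products and inner products of tensor trains are other examples.

A *cut* is a set $N\subseteq E$. Its *boundary* $\partial N$ consists of the indices joining $N$ to $E\setminus N$. The cut is *between* $e$ and $g$ if it contains exactly one of them. When counting cuts we identify $N$ with its complement, so there are $2^{k-2}$ cuts between two given arrays. Contracting the arrays on one side of $N$ gives a tensor indexed by $\partial N$. We therefore call a pair $(N,a)$ with $a\in[m_{\partial N}]$ an *intermediate entry*.

A *distribution* assigns each entry of each array, including the output, to one of $P$ processors, called its *owner*.

**Definition 3.2.** A set $\mathcal C$ of intermediate entries *separates $e$ and $g$ at the term $i$* if it contains $(N,i_{\partial N})$ for some cut $N$ between $e$ and $g$. It is a *separator for $p$* if it does so whenever $p$ owns exactly one of $i_e$ and $i_g$. The *separation number* $\tau_p$ is the minimum size of a separator for $p$. We put $\tau=\sum_p\tau_p$.

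An entry $x$ of $T_e$ is itself the intermediate entry $(\{e\},x)$. The entries owned by $p$ thus form a separator, but $\tau_p$ can be much smaller than their number.

### 3.1 Parallel Computation Model

The processors are fully connected and have unlimited memory. Each input entry starts at its owner only, and each output entry must finish at its owner. An algorithm may depend on the dimensions and on the distribution.

An *algorithm* is a fixed finite sequence of one-word messages, each with a sender and a receiver. Every message and every output is a real $C^2$ function of the inputs and previously received words of the processor that produces it. For the lower bound, the algorithm need only have this form, and be correct, on some nonempty open set of inputs. Thus divisions and branching are covered. An algorithm is *classical* if it uses only additions and multiplications, with no subtractions or constants.

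Let $W_p$ be the number of words that $p$ sends or receives. The *volume* is $V=\frac12\sum_pW_p$. The *critical path cost* is the bandwidth cost used in [3]: in one unit of time, each processor can send one word and receive one word. It lies between $\frac12\max_pW_p$ and $V$.

### 3.2 Existing Results

We use two known facts, proved in Appendix A in the form we need. For the first, regard the entries of $T_k$ as additional variables. For $e\ne g$, define the polynomial matrix

$$H_{eg}(x,x')=\sum_{i:\,i_e=x,\ i_g=x'}\ \prod_{h\ne e,g}T_h(i_h).$$

Call sets $F$ and $F'$ of entries *opposite for $p$* if $p$ owns all of one set and none of the other.

**Lemma 3.3 (Abelson [1]).** Let $F$ and $F'$ be sets of entries of $T_e$ and $T_g$ that are opposite for $p$. For every algorithm, the submatrix $H_{eg}(F,F')$ has rank at most $W_p$ at all complex values of the variables.

**Lemma 3.4 (multicast and reduction).** Suppose each processor holds at most $h$ values and requests at most $h$ values, in a pattern known in advance. All requests can be served with critical path cost $O(h+\log P)$. The same bound holds for forming sums, if each processor contributes at most $h$ summands and is to receive at most $h$ sums.

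## 4 Lower Bounds for Tensor Contractions

Fix an algorithm and a processor $p$. We first show that if the terms can be weighted so that no intermediate entry is overloaded, then $W_p$ is at least a constant times the total weight. We then obtain such weights from a maximal packing of terms, and maximality gives a separator.

**Lemma 4.1.** Let $F,F'$ be as in Lemma 3.3. Let $\mu(i)=u(i_e)v(i_g)$, where $u,v\ge0$ are supported on $F$ and $F'$. Suppose that

$$\sum_{i:\,i_{\partial N}=a}\mu(i)\le1$$

for every cut $N$ between $e$ and $g$ and every $a$. Then $Z:=\sum_i\mu(i)\le2^{k-2}W_p$.

*Proof.* Fill the arrays other than $T_e,T_g$ with independent standard complex Gaussians, and set

$$M(x,x')=\sqrt{u(x)v(x')}\,H_{eg}(x,x').$$

Then $\operatorname{rank}M\le W_p$ by Lemma 3.3. Distinct monomials in an entry of $H_{eg}$ are orthonormal, so $\mathbb E\operatorname{tr}(MM^*)=Z$.

Next, $\operatorname{tr}((MM^*)^2)$ is a sum over quadruples of terms satisfying

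$$i^1_g=i^2_g,\quad i^3_g=i^4_g,\qquad i^1_e=i^4_e,\quad i^2_e=i^3_e .$$

Such a quadruple has weight $\mu(i^1)\mu(i^3)$. Each other array $h$ contributes the factor

$$\mathbb E\big[T_h(i^1_h)\overline{T_h(i^2_h)}T_h(i^3_h)\overline{T_h(i^4_h)}\big]
=\mathbf 1[i^1_h=i^2_h,\ i^3_h=i^4_h]+\mathbf 1[i^1_h=i^4_h,\ i^2_h=i^3_h].$$

Expand the product over $h$. In each summand, let $N$ consist of $g$ and the arrays that take the first alternative. The conditions then say exactly that $i^1$ and $i^3$ agree on $\partial N$, and that $i^2$ and $i^4$ are the two terms obtained by splicing them along $\partial N$. Hence

$$\mathbb E\operatorname{tr}((MM^*)^2)=\sum_{N:\,g\in N,\ e\notin N}\ \sum_a\Big(\sum_{i:\,i_{\partial N}=a}\mu(i)\Big)^2\le2^{k-2}Z .$$

Cauchy–Schwarz on the nonzero eigenvalues gives $(\operatorname{tr}MM^*)^2\le W_p\operatorname{tr}((MM^*)^2)$. Taking expectations and using Jensen's inequality yields $Z^2\le 2^{k-2}W_pZ$. ∎

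Let $eg\in S\subseteq I_e$. Call $y\in[m_S]$ *exposed for $(p,e,g)$* if $p$ owns at least half of one of the slices $e[y]$ and $g[y_{eg}]$, and at most half of the other. There are two orientations, according to which slice plays which role.

If $i$ is a uniformly random term extending $y$, then $i_e$ and $i_g$ are independent and uniform on these two slices. For exposed $y$ we therefore have

$$\Pr\big[\,p\text{ owns exactly one of }i_e,i_g\,\big]\ge\tfrac14, \tag{4.1}$$

even if we count only the event that matches the orientation of $y$.

**Lemma 4.2.** For fixed $e,g,S$, there is a set of at most $2\cdot4^{k-1}W_p$ intermediate entries that separates $e$ and $g$ at every term $i$ for which $i_S$ is exposed for $(p,e,g)$.

*Proof.* We treat each orientation with $4^{k-1}W_p$ entries. In the first, let $F$ be the entries of $T_e$ owned by $p$, and let $F'$ be the entries of $T_g$ not owned by $p$. In the second, take the complements of both.

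Consider the terms $i$ with $i_S$ exposed in the given orientation. Among them choose a maximal set $\mathcal M$ in which no two terms agree on the boundary of any cut between $e$ and $g$. The entries $(N,i_{\partial N})$, for $i\in\mathcal M$ and $N$ between $e$ and $g$, number at most $2^{k-2}|\mathcal M|$. By maximality they give the required separation.

It remains to bound $|\mathcal M|$. Let $c(y)$ count the terms of $\mathcal M$ that extend $y$, and put

$$\mu(i)=\mathbf 1[i_e\in F]\;\mathbf 1[i_g\in F']\;\frac{c(i_S)}{m_{I\setminus S}} .$$

This has the product form of Lemma 4.1 because $S\subseteq I_e$. For a cut $N$ between $e$ and $g$,

$$\sum_{i:\,i_{\partial N}=a}\mu(i)\le\frac{\big|\{i\in\mathcal M:\ i\text{ agrees with }a\text{ on }S\cap\partial N\}\big|}{m_{\partial N\setminus S}}\le1,$$

since the terms counted are pairwise different on $\partial N\setminus S$. By (4.1), the total weight is at least $|\mathcal M|/4$. Lemma 4.1 gives $|\mathcal M|\le2^kW_p$. ∎

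**Theorem 4.3.** For every contraction, distribution, algorithm, and processor $p$,

$$W_p\ge\frac{\tau_p}{k^24^k}.$$

*Proof.* Suppose $p$ owns $i_e$ but not $i_g$, and let $b=i_{eg}$. One of the following holds.

1. Processor $p$ owns at most half of $g[b]$. Then $i_e$ is exposed for $(p,e,g)$, with $S=I_e$.
2. Processor $p$ owns at least half of $e[b]$. Then $i_g$ is exposed for $(p,g,e)$, with $S=I_g$.
3. Processor $p$ owns more than half of $g[b]$ and less than half of $e[b]$. Then $b$ is exposed, with $S=\{eg\}$.

Three applications of Lemma 4.2 for each unordered pair of arrays therefore give a separator for $p$. Its size is at most $6\binom k2 4^{k-1}W_p\le k^24^kW_p$. ∎

Treating a group of processors as one gives the same bound on the traffic into and out of that group.

## 5 Parallel Algorithm for Multi-TTM

For $D\subseteq[d]$, let $\bar D=[d]\setminus D$, $r_D=\prod_{j\in D}r_j$, and $n_D=\prod_{j\in D}n_j$. Let $\phi_D$ project entries of $\mathcal X$ onto the modes in $D$, and write $\phi_j=\phi_{\{j\}}$. Put $n=n_{[d]}$ and $r_{\max}=\max_jr_j$.

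Let $F_p$ be the set of entries of $\mathcal X$ owned by $p$. Let $\sigma$ be the largest number of entries of $\mathcal Y$ and the factor matrices owned by one processor. For a set $F$ of entries of $\mathcal X$, define

$$t(F)=\min\ \sum_{D\subseteq[d]}\Big(r_D\,|\phi_{\bar D}(F_D)|+\sum_{j\in D}r_j\,|\phi_j(F_D)|\Big), \tag{5.1}$$

where the minimum is over partitions of $F$ into possibly empty sets $F_D$. The summand for $D$ is the cost of fetching the factor rows needed to multiply $F_D$ in the modes $D$, and of sending away the result.

**Lemma 5.1.** $\ \tau_p-\sigma\le t(F_p)\le d\,4^d(\tau_p+\sigma)$.

*Proof.* Each object counted in (5.1) is an intermediate entry, either of a cut $\{\mathbf A^{(j)}\}$ or of the cut consisting of $\mathcal Y$ and the $\mathbf A^{(j)}$ with $j\notin D$. Together with the at most $\sigma$ other entries owned by $p$, they form a separator. This proves the first inequality.

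For the second, add those same entries to a minimum separator. The resulting set $\mathcal C$ separates $\mathcal X$ from every other array at every term that uses an entry of $F_p$.

Write each cut so that $\mathcal X\notin N$, and let $G=G(N)$ be the set of modes whose factor matrices lie in $N$. An assignment to $\partial N$ consists of coordinates $z$ in the modes $G$ of $\mathcal X$ and one of $\pi(N)$ further choices, where

$$\pi(N)=r_G\ \text{ if }\mathcal Y\notin N,\qquad \pi(N)=r_{\bar G}\ \text{ if }\mathcal Y\in N.$$

Let $L_N$ be the set of $z$ for which at least a fraction $2^{-d}$ of these choices give members of $\mathcal C$. Then

$$\sum_N\pi(N)|L_N|\le\Lambda:=2^d(\tau_p+\sigma).$$

Let $x\in F_p$, and let $g$ be an array other than $\mathcal X$. There are $2^d$ cuts between $\mathcal X$ and $g$. Averaging over the terms that use $x$, we find a cut $N\ni g$ with $\phi_G(x)\in L_N$.

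Let $R_j$ be the set of coordinates $z_j$ of all $z\in L_N$, over the cuts with $j\in G$ and $\pi(N)\ge r_j$. Then $r_j|R_j|\le\Lambda$. Call mode $j$ *bad* for $x$ if $x_j\notin R_j$.

We claim that some $N\ni\mathcal Y$ has $\phi_G(x)\in L_N$ and no bad mode in $\bar G$. If no mode is bad, take $g=\mathcal Y$. Otherwise take $g=\mathbf A^{(j)}$ for a bad mode $j$ with the smallest $r_j$. The resulting cut has $\pi(N)<r_j$, because $j$ is bad. Thus $\mathcal Y\in N$ and $r_{\bar G}<r_j$, so $\bar G$ contains no bad mode.

Place $x$ in $F_D$ with $D=\bar G$. The first terms of (5.1) then sum to at most $\Lambda$, and the others to at most $d2^{d-1}\Lambda$. ∎

Now assume $r_j\le n_j$ for all $j$, and put

$$t=\max_pt(F_p),\qquad h=t+\sigma+r_{\max}^2.$$

Fix optimal partitions $F_p=\bigcup_DF_{p,D}$. The partial results they produce may be irregular, so we need a regular tiling on which to finish the computation. The largest piece supplies one.

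Some piece $F^*=F_{p,D^*}$ has at least $n/(2^dP)$ entries. Put $s_j=|\phi_j(F^*)|$ for $j\in D^*$, and $s_0=|\phi_{\bar D^*}(F^*)|$. Then

$$s_0r_{D^*}+\sum_{j\in D^*}s_jr_j\le h,\qquad \frac{n_{\bar D^*}}{s_0}\prod_{j\in D^*}\frac{n_j}{s_j}\le2^dP. \tag{5.2}$$

Split each $[n_j]$ with $j\in D^*$ into $\lceil n_j/s_j\rceil$ groups of size at most $s_j$. Split the tuples of the other modes in the same way into groups of size at most $s_0$. The products of these groups are the *cells*. There are at most $2^{2d+1}P$ of them. Since $[r_j]\subseteq[n_j]$, the cells also partition every partially multiplied tensor.

**Algorithm 1 (Multi-TTM on a prescribed distribution).** For each $D\subseteq[d]$:

1. Each processor $p$ fetches the rows $\phi_j(F_{p,D})$ of $\mathbf A^{(j)}$ for $j\in D$. It multiplies its entries in $F_{p,D}$ in these modes, obtaining at most $h$ partial sums.
2. Group the partial sums by cell. Split each group into as few batches of size at most $h$ as possible, and deal the batches evenly to the processors.
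3. Multiply each batch in the modes $D^*\setminus D$. Add the results into a dense, evenly distributed tensor.
4. Multiply this tensor in each remaining mode $j$ in turn. Use tiles of $w=\min\{n_j,\lfloor h/r_j\rfloor\}$ positions along the mode by $\lfloor h/w\rfloor$ fibers. Deal the tiles evenly, and distribute each result evenly.
5. Add the result into $\mathcal Y$ at its owners.

### 5.1 Cost Analysis

**Theorem 5.2.** Let $r_j\le n_j$ for all $j$. There are constants $c_d,C_d>0$ such that the following holds for every $P$ and every distribution. Every Multi-TTM algorithm has critical path cost at least $c_d\,t-\sigma$. Algorithm 1 is classical and has critical path cost at most

$$C_d\big(t+\sigma+r_{\max}^2+\log P\big).$$

*Proof.* The lower bound follows from Theorem 4.3 and Lemma 5.1. The algorithm is correct by linearity in $\mathcal X$, because multiplications in different modes commute.

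It has $O_d(1)$ communication phases. By Lemma 3.4, it suffices to show that each processor holds, requests, and contributes $O_d(h)$ values in each phase. The entries of $\mathcal X$ enter these phases only through the partial sums of Step 1, where the bound holds by the definition of $t$ and $\sigma$.

Step 2 forms at most $P+2^{2d+1}P$ batches. By (5.2), a batch needs at most $h$ factor entries in Step 3 and yields at most $s_0r_{D^*}\le h$ results. Also by (5.2), the dense tensor has at most $r_{D^*}n_{\bar D^*}\le2^dPh$ entries. Later multiplications do not enlarge it.

In Step 4 we have $w\ge r_j$, because $h\ge r_j^2$ and $n_j\ge r_j$. A tile therefore has at most $h$ tensor entries, $h$ factor entries, and $h$ results. If the tensor has $\beta$ fibers along mode $j$, the number of tiles is at most

$$\Big(\frac{2\beta w}{h}+1\Big)\frac{2n_j}{w}=\frac{4\beta n_j}{h}+\frac{2n_j}{w}\le2^{d+2}P+4P.$$

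Here we used $n_j/w\le\max\{1,2n_jr_j/h\}$ and $n_jr_j\le P\sigma$. Finally, in Step 5 each processor contributes $O_d(h)$ summands and receives at most $\sigma$ sums. ∎

### 5.2 Examples

Suppose $F$ is a box with sides $\ell_1,\dots,\ell_d$, as on any processor grid. Some $F_D$ contains a fraction $2^{-d}$ of the box, and hence of each of its projections. So $t(F)$ is within a factor $2^d$ of

$$\min_{D}\Big(r_D\prod_{j\notin D}\ell_j+\sum_{j\in D}\ell_jr_j\Big).$$

The choice $D=[d]$ corresponds to the atomic algorithm of [3] with $\mathcal X$ kept in place.

For other distributions one choice of $D$ is not enough. Let $d=3$ and $r_j=\rho$, a perfect square. Let $F$ be the union of two boxes with sides $(\rho^{3/2},\rho^{3/2},\rho^{1/2})$ and $(\rho^{1/2},\rho^{3/2},\rho^{3/2})$. Using $D=\{1,2\}$ on the first and $D=\{2,3\}$ on the second gives $t(F)\le6\rho^{5/2}$. Using any single $D$ on all of $F$ costs at least $\rho^3$ in (5.1).

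## 6 Parallel Algorithm for General Contractions

A separator is not yet an algorithm. Its cuts may cross, in which case no contraction order contains them all, and different processors may prefer different cuts. In addition, a processor may own matching parts of several large arrays, which should then be multiplied in place.

We first divide the entries of each array into a bounded number of classes. For each combination of classes we then construct one contraction tree that serves all the processors.

### 6.1 Selection of the Classes

Fix a minimum separator $\mathcal C_p$ for each $p$. For $S\subseteq\partial N$, call $z\in[m_S]$ *$p$-heavy for $N$* if at least a fraction $2^{-k}$ of its extensions $a\in[m_{\partial N}]$ have $(N,a)\in\mathcal C_p$. For fixed $p,N,S$,

$$\big|\{a\in[m_{\partial N}]:\ a_S\text{ is }p\text{-heavy for }N\}\big|\le2^k\tau_p. \tag{6.1}$$

**Lemma 6.1.** If $y\in[m_S]$ is exposed for $(p,e,g)$, then $y_{S\cap\partial N}$ is $p$-heavy for some cut $N$ between $e$ and $g$.

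*Proof.* Let $i$ be a uniformly random term extending $y$. By (4.1), $\mathcal C_p$ separates $e$ and $g$ at $i$ with probability at least $1/4$. One of the $2^{k-2}$ cuts does so with probability at least $2^{-k}$. For this cut, $i_{\partial N}$ is a uniformly random extension of $y_{S\cap\partial N}$. ∎

A processor *hosts* a value $b$ of the index $eg$ if it owns more than half of $e[b]$ and more than half of $g[b]$. A value has at most one host.

Let $x$ be an entry of $T_e$ with owner $p$. Call a cut $N$ *good for $x$* if one of the following holds:

- **(G1)** $x_S$ is $p$-heavy for $N$, for some $S\subseteq I_e\cap\partial N$;
- **(G2)** for some index $eg\in\partial N$, the value $x_{eg}$ is hosted by $p$ and is $q$-heavy for $N$, for some processor $q$.

We say that $x$ is *tied to $g\ne e$* if no cut between $e$ and $g$ is good for $x$. Rule (G2) lets a host use cuts paid for by other processors. Its purpose is the second part of the next lemma.

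**Lemma 6.2.** Let $i$ be a term, and suppose that $i_e$ is tied to $g$.

1. The owner of $i_e$ hosts $i_{eg}$.
2. If $i_g$ is tied to any array, then $i_e$ and $i_g$ have the same owner.

*Proof.* Let $p$ own $i_e$, and put $b=i_{eg}$. If $p$ owns at most half of $g[b]$, then $i_e$ is exposed for $(p,e,g)$. If $p$ owns more than half of $g[b]$ and at most half of $e[b]$, then $b$ is exposed. In both cases Lemma 6.1 gives a good cut between $e$ and $g$, a contradiction. This proves part 1.

For part 2, let $i_g$ be tied to $g'$, and suppose that its owner is $q\ne p$. By part 1, $q$ hosts $b'=i_{gg'}$. In particular $g'\ne e$. Let $S=\{ge,gg'\}$ and $y=i_S$.

Suppose $q$ owns at most half of $g[y]$. Since it owns more than half of $g'[b']$, the assignment $y$ is exposed for $(q,g,g')$. By Lemma 6.1, this contradicts the tie of $i_g$ to $g'$.

So $q$ owns more than half of $g[y]$. It owns less than half of $e[b]$, because $p$ hosts $b$. Hence $y$ is exposed for $(q,g,e)$, and $y_{S\cap\partial N}$ is $q$-heavy for some cut $N$ between $g$ and $e$. This cut is good for $i_g$, so it is not between $g$ and $g'$. Therefore $S\cap\partial N=\{ge\}$, and $b$ itself is $q$-heavy for $N$. By (G2), $N$ is good for $i_e$. This contradicts the tie of $i_e$ to $g$. ∎

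The *label* of an entry $x$ of $T_e$ records, for each $g\ne e$, either one good cut between $e$ and $g$, or the fact that $x$ is tied to $g$. Each array has at most $(2^{k-2}+1)^{k-1}\le2^{(k-1)^2}$ labels.

Fix one label for each array, including the output. Let $F_e$ now denote the entries of $T_e$ that carry the chosen label. The corresponding *class* of terms is

$$\mathcal P=\{i:\ i_e\in F_e\text{ for all }e\}.$$

The classes partition the terms, and there are at most $2^{k(k-1)^2}$ of them. We consider a nonempty class. We say that $e$ is tied to $g$ if its label says so, and that $e$ is *free* if it is tied to no array.

### 6.2 Selection of the Contraction Trees

For $S\subseteq I$, let $\gamma_e(S)$ count the pairs $(p,a)$ such that $a\in[m_S]$ agrees on $S\cap I_e$ with an entry of $F_e$ owned by $p$. This function is positive and nondecreasing in $S$, and

$$\gamma_e(S\cup D)\le\gamma_e(S)\,m_D,\quad\text{with equality if }D\cap(S\cup I_e)=\emptyset. \tag{6.2}$$

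The *price* of a cut for $e$ is $c_e(N)=\gamma_e(\partial N)$. A cut and its complement have the same price. Our budget is

$$\Omega=4^k\tau .$$

**Lemma 6.3.** If $e$ is not tied to $g$, then some cut $N$ between them has $c_e(N)\le\Omega$.

*Proof.* Take the cut recorded in the label. It is good for every entry of $F_e$. By (6.1), each of the at most $2^{k-1}$ sets $S$ in (G1) accounts for at most $2^k\tau$ pairs $(p,a)$. In (G2), $a$ determines $p$, so each of the at most $k-1$ indices also accounts for at most $2^k\tau$ pairs. Finally, $2^{k-1}+k-1\le2^k$. ∎

Although different arrays assign different prices, their cuts can be uncrossed in one direction.

**Lemma 6.4.** Let $e,s\in E$, possibly equal. If $s\notin A$ and $e\notin A'$, then

$$c_e(A\setminus A')\;c_s(A'\setminus A)\le c_e(A)\;c_s(A').$$

*Proof.* Let $D$ be the set of indices joining $A\cap A'$ to $A\setminus A'$. Let $D'$ be the set joining $A\cap A'$ to $A'\setminus A$. Then

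$$D'\subseteq\partial A,\qquad \partial(A\setminus A')\subseteq(\partial A\setminus D')\cup D.$$

Both ends of an index in $D'$ lie in $A'$, so $D'\cap I_e=\emptyset$. By (6.2),

$$c_e(A\setminus A')\le c_e(A)\,m_D/m_{D'}.$$

Symmetrically, $c_s(A'\setminus A)\le c_s(A')\,m_{D'}/m_D$. Multiply the two inequalities. ∎

We consider trees whose vertices, called *bags*, are disjoint and possibly empty sets of arrays with union $E$. Deleting an edge of such a tree defines a cut.

**Lemma 6.5.** For each nonempty class $\mathcal P$, there is such a tree with at most $k(k-1)$ edges and the following properties.

- **(a)** For each bag $B$ and each $i\in\mathcal P$, the entries $i_e$ with $e\in B$ have a common owner $o_B(i)$. For an empty bag we set $o_B(i)=1$.
- **(b)** If an edge at $B$ defines the cut $N$, then $(o_B(i),i_{\partial N})$ takes at most $\Omega$ values on $\mathcal P$.

*Proof.* A *state* is a partition of $E$ into parts, each of which is either an *active* single array or a *closed* set of arrays. We require two conditions.

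- **(S1)** For each closed part $K$, the assignment $i_{\partial K}$ takes at most $\Omega$ values on $\mathcal P$.
- **(S2)** For each active $e$ and each other part $K$, either $e$ is tied to an array in $K$, or $K$ is *detachable* from $e$. The latter means that some union $N$ of parts has $K\subseteq N$, $e\notin N$, and $c_e(N)\le\Omega$.

By Lemma 6.3, making every array active gives a state. For each state we construct a tree in which the closed parts are leaves attached to bags, and the bags partition the active arrays and satisfy (a) and (b). We use induction on the number of active arrays. If there are none, attach all closed parts to one empty bag. Then (b) is (S1).

*Choosing a center and its blocks.* Choose an active array $s$, taking a free one if there is one. Consider families of unions of parts, with one member for each part detachable from $s$. Members may be empty. We require that every member $N$ avoids $s$ and has $c_s(N)\le\Omega$, and that together the members cover all parts detachable from $s$. Such a family exists. Choose one that minimizes the sum of the prices and, subject to that, the sum of the cardinalities.

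Its members are pairwise disjoint. Indeed, suppose that $N$ and $N'$ meet. Lemma 6.4 with $e=s$ gives $c_s(N\setminus N')\le c_s(N)$ or $c_s(N'\setminus N)\le c_s(N')$. The corresponding replacement preserves the union and improves the family.

Call the nonempty members *blocks*. Minimality also shows that every block $N$ satisfies

$$c_s(N'')\ge c_s(N)\quad\text{for each union of parts }N''\supseteq N\text{ with }s\notin N''. \tag{6.3}$$

*The bag of the center.* Let $B$ consist of the active arrays outside all blocks, including $s$. By (S2), $s$ is tied to each other array $g\in B$. If such a $g$ exists, then $s$ is not free, so by the choice of $s$ neither is $g$. Part 2 of Lemma 6.2 now gives (a).

Attach to $B$ every closed part $K$ outside the blocks. By (S2), $s$ is tied to some $g\in K$. By part 1 of Lemma 6.2, the value $i_{sg}$ determines $o_B(i)$. Since $sg\in\partial K$, property (b) for this edge follows from (S1).

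*The states of the blocks.* For each block $N$, keep the parts inside $N$ and make $E\setminus N$ a single closed part. There are now fewer active arrays. Condition (S1) holds because $c_s(N)\le\Omega$.

To check (S2), let $e\in N$ be active. Take any cut that is a union of old parts and has price at most $\Omega$ for $e$. Let $A$ be its side that avoids $s$. Lemma 6.4 with $A'=E\setminus N$ gives

$$c_e(A\cap N)\;c_s(A\cup N)\le c_e(A)\;c_s(N).$$

By (6.3), $c_e(A\cap N)\le\Omega$. The set $A\cap N$ is a union of new parts, and it divides $N$ just as the old cut did. Hence every part inside $N$ that was detachable from $e$ remains so. Ties are unchanged.

For the new part $E\setminus N$, apply the old condition (S2) to $e$ and $\{s\}$. If $e$ is tied to $s$, there is nothing to prove. Otherwise we can take $A$ above with $e\in A$. Then the complement of $A\cap N$ detaches $E\setminus N$ from $e$.

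*Gluing.* Apply the induction hypothesis to each block $N$, and identify the leaf $E\setminus N$ of its tree with $B$. This does not change the cut defined by any edge. The edge that now joins $B$ defines the cut $N$. Property (b) holds at its end $B$ because $c_s(N)\le\Omega$, and at its other end by induction.

In the final tree each edge arises from one block. There are at most $k$ centers, each with at most $k-1$ blocks. ∎

### 6.3 The Algorithm and Its Cost

Root the tree of a class $\mathcal P$ at the bag containing the output. Call an assignment *live* if it is a restriction of a term of $\mathcal P$.

For a bag $B$ other than the root, let $N$ be the set of arrays in its subtree. For live $a\in[m_{\partial N}]$, define

$$Z_N(a)=\sum_y\ \prod_{e\in N}T_e(y_e),$$

where $y$ runs over the assignments to $\bigcup_{e\in N}I_e$ that extend $a$ and have $y_e\in F_e$ for all $e\in N$.

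Let $N_1,\dots,N_\ell$ be the sets of arrays in the subtrees of the children of $B$. Let $J_B$ consist of the indices of the arrays in $B$ together with all the $\partial N_j$. Then

$$Z_N(a)=\sum_{\substack{u\in[m_{J_B}]\text{ live}\\ u_{\partial N}=a}}\ \prod_{e\in B}T_e(u_e)\ \prod_{j=1}^{\ell}Z_{N_j}(u_{\partial N_j}). \tag{6.4}$$

To see this, recall that membership in $\mathcal P$ is a separate condition on each array. Any $y$ in the definition of $Z_N(a)$ can therefore be spliced with a term witnessing that $a$ is live. So $u=y_{J_B}$ is live. Once a live $u$ is fixed, the remaining indices are internal to the sets $N_j$ and are summed independently.

At the root, the same formula gives the contribution of $\mathcal P$ to an output entry $x\in F_k$. There we omit the factor $T_k$ and sum over the live $u$ with $u_k=x$.

**Algorithm 2 (general contraction on a prescribed distribution).** For each nonempty class, visit the bags $B$ of its tree from the leaves to the root:

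1. Assign each summand $u$ of (6.4) to the common owner of its entries $u_e$, $e\in B$. If $B$ is empty, assign it to processor 1.
2. Processor 1 sends each value $Z_{N_j}(\cdot)$ once to each processor that needs it.
3. Each processor adds up its summands, separately for each $a$.
4. If $B$ is not the root, the partial sums go to processor 1, which adds them to form $Z_N$. At the root, each owner adds its result to its output entry.

**Theorem 6.6.** For every contraction of $k\ge3$ dense arrays in which each index occurs twice, every $P$, and every distribution, Algorithm 2 is classical and has volume at most $2^{k^3}\tau$. Every algorithm has volume at least $\tau/(2k^24^k)$.

*Proof.* Correctness follows from (6.4) and the fact that the classes partition the terms. By property (a), each processor already owns the input entries in its summands, and at the root it owns the output entry.

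By property (b), each tree edge causes at most $\Omega$ words in Step 4 at its lower end, and at most $\Omega$ words in Step 2 at its upper end. The volume is therefore at most

$$2^{k(k-1)^2}\cdot2k(k-1)\cdot4^k\tau\le2^{k^3}\tau .$$

The lower bound is Theorem 4.3 summed over $p$. ∎

This proves (1.1). For bounded $P$ it also determines the critical path cost up to a constant factor.

For unbounded $P$, classical algorithms cannot always attain critical path cost $O(\max_p\tau_p)$. Evenly distributed $m\times m$ matrix multiplication has $\tau_p=O(m^2/P)$, whereas classical algorithms need a constant times $m^2/P^{2/3}$ words on some processor [4, 16].

## 7 Conclusions

The choice between atomic and mode-by-mode Multi-TTM is one case of a general question about contractions, and for total volume that question has a uniform answer. For dense contractions in which each index occurs twice, the separation numbers determine the minimum volume under every distribution, up to factors depending only on the number of arrays. A bounded number of contraction trees attains it, so cancellation and nonlinear encodings save at most a constant factor. For Multi-TTM with $r_j\le n_j$, the same numbers determine the critical path cost, up to the additive terms in Theorem 5.2.

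Several questions remain. Algorithm 2 concentrates work on one processor, and it would be useful to know for which contractions that work can be spread out, as it can for Multi-TTM. Lemma 6.2 uses both density and the assumption that each index occurs twice, so sparse arrays and Khatri–Rao products need further ideas. Finally, a practical implementation would need much smaller constants, together with control of arithmetic and memory.

## Appendix A. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Let $f=\sum_i\prod_{e\in E}T_e(i_e)$. This is the sum of the outputs, each multiplied by the corresponding new variable $T_k(x)$. Let $u$ list the variables owned by $p$, and let $v$ list the others. Up to transposition, $H_{eg}(F,F')$ is a submatrix of $\partial^2f/\partial u\,\partial v$.

Treat all processors other than $p$ as one party. Let $w_1,\dots,w_W$ be the $W=W_p$ words exchanged with $p$, in order, and let $L$ index those that $p$ sends. Then

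$$w_l=\psi_l(u,w_{<l})\ \ (l\in L),\qquad w_l=\psi_l(v,w_{<l})\ \ (l\notin L),\qquad f=\alpha(u,w)+\beta(v,w),$$

with all functions of class $C^2$. The chain rule and induction on $l$ give

$$\nabla_uf=\partial_u\alpha(u,w)+\sum_{l\in L}\eta_l\,\partial_u\psi_l(u,w_{<l})$$

for some scalar $C^1$ functions $\eta_l(u,v)$.

Fix a point, and take a direction $\dot v$ orthogonal to $\partial_v\psi_l$ for all $l\notin L$. By induction, every $w_l$ has derivative zero along $\dot v$. The derivative of $\nabla_uf$ along $\dot v$ thus lies in the span of the $|L|$ vectors $\partial_u\psi_l$.

So the mixed Hessian maps a subspace of codimension at most $W-|L|$ into a space of dimension at most $|L|$, and its rank is at most $W$. Its minors of order $W+1$ are polynomials that vanish on a real open set. They therefore vanish identically. ∎

*Proof of Lemma 3.4.* By König's edge-coloring theorem, a phase in which each processor sends and receives at most $h'$ words can be scheduled in time $h'$.

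For a value with $c$ requesters, $1\le c\le P$, form a binary tree with $\lceil c/2^j\rceil$ nodes at height $j$, for $0\le j\le\lceil\log_2c\rceil$. Place its leaves at the requesters. If the tree reaches height $j\ge1$, then $c>2^{j-1}$, so it has at most $3c/2^j$ nodes there. All the trees together have at most $3Ph/2^j$ nodes at that height. Place at most $3h/2^j+1$ of them on each processor.

Send each value from its holder to its root, at cost $O(h+\log P)$. Then pass the values down one height at a time. The total cost is

$$O(h+\log P)+\sum_{j\le\lceil\log_2P\rceil}O(h/2^j+1)=O(h+\log P).$$

For sums, first combine the contributions that each processor makes to the same sum. Then run this schedule backward, adding at each node. ∎
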